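# Few-shot Learning of Convex Classes of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric theory of few-shot learning models a new class as a ball with an unknown centre in a high-dimensional latent space, and estimates that centre by the mean of the examples. We ask how many examples are needed when the ball is replaced by an arbitrary convex body, known up to translation, and existing knowledge must be protected for every training sample.

Let $\varepsilon$ be the logarithmic margin, per dimension, between the volume of the new class and the volume over which the existing data are spread. We show that the worst-case number of examples lies between $1/\varepsilon-1/2$ and $2.16/\varepsilon+1$. Rules based on the mean need at least $1/(18\varepsilon^2)$ examples already for a cube. The proof rests on a conditional entropic Rogers–Shephard inequality. This inequality also bounds the minimax Kullback–Leibler prediction risk of every log-concave location family in $\mathbb R^n$ by $2.16\,n/k$, for all dimensions $n$ and sample sizes $k$. The order $n/k$ is optimal.

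## Notation

- $\|\cdot\|$ is the Euclidean norm, $\mathbb B_n$ is the unit ball, and $V_n$ is Lebesgue measure in $\mathbb R^n$.
- A convex body is a compact convex set with non-empty interior.
- $h(\cdot)$ and $h(\cdot\mid\cdot)$ are differential entropy and conditional differential entropy. Logarithms are natural.
- $\alpha=2\log(8/e)=2.158\ldots$

## I. Introduction

A trained classifier can often acquire a new class from a handful of examples without losing what it already knows. Tyukin, Gorban, Alkhudaydi and Zhou [1] gave a geometric explanation. If the new class occupies a ball in a high-dimensional latent space, and the data are not too concentrated, then a half-space built from the mean of the examples accepts most of the class and little else. Later work treats clustered data [2] and nonlinear feature maps [3]. The effect of the number of examples on prototypical networks [4] is studied in [5].

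These results leave open how much depends on the class being round. A convex body can have exponentially many faces. In high dimension, a small error in its position can exclude almost all of its volume. We therefore ask: *is there a number of examples which suffices for all convex shapes in all high dimensions, and how large is it?*

We determine this number up to a constant factor. The problem reduces to bounding the information $R_k$ that one more example carries about the position of the class after $k$ examples have been seen.

The closest earlier work is on entropic Rogers–Shephard inequalities. The bound $R_1\le n\log 2$, conjectured in [6], is proved in [7] together with higher-order versions. These concern the joint entropy of all differences between examples, which corresponds to $R_1+\dots+R_k$. This sum can equal $n\log(k+1)$, so dividing a bound on it by $k$ cannot give less than $n\log(k+1)/k$. We bound the sum over any range of sample sizes and obtain the optimal order $n/k$.

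Section II formulates the problem. Section III contains the results, proofs and discussion, and Section IV concludes.

## II. Problem formulation

### A. General setting

As in [1], the existing classifier is $g\circ f$, where $f$ maps inputs to the latent space $\mathbb R^n$ and $g$ assigns labels. The existing data and the new class have latent distributions $P_x$ and $P_{\rm new}$.

An algorithm receives independent examples $x_1,\dots,x_k$ from $P_{\rm new}$ and returns an acceptance region $S\subset\mathbb R^n$, depending measurably on them. The updated classifier assigns a new label on $S$ and agrees with $g$ elsewhere.

### B. Few-shot learning problem

**Problem 1 (Learning from few examples).** Given $p_n,p_e\in(0,1]$, find an algorithm with the following properties for all admissible $P_x$ and $P_{\rm new}$.

1. A further independent point from $P_{\rm new}$ belongs to $S$ with probability at least $p_n$. The probability is over this point and the examples.
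2. For every training sample, $P_x(S)\le 1-p_e$.

This is Problem 2 of [1], with existing knowledge protected for each realised sample. The bound on $p_e$ in [1] is of this kind, since it comes from the volume of the accepted region.

### C. Assumptions

We keep the first assumption of [1] and replace the ball in the second by a convex body.

**Assumption 1.** $P_x$ is supported in $\mathbb B_n$ and has density at most $C_xr^n/V_n(\mathbb B_n)$, where $C_x,r\ge1$.

**Assumption 2.** $P_{\rm new}$ is supported in $K+c$ and has density at most $C_{\rm new}\rho^n/V_n(\mathbb B_n)$. Here $c\in\mathbb R^n$ is unknown, and $K$ is a known convex body with centroid $0$ and volume $v^nV_n(\mathbb B_n)$.

Put
$$\varepsilon=-\log(rv),\qquad \Lambda=C_{\rm new}(\rho v)^n .$$
The new density is at most $\Lambda/V_n(K)$, and uniform classes correspond to $\Lambda=1$. A learner who knew $c$ could accept $K+c$ and obtain $p_e=1-C_xe^{-\varepsilon n}$. We call $\varepsilon$ the *margin* and suppose that it is positive.

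## III. Main results

### A. The information in one more example

Let $Z_1,Z_2,\dots$ be independent with a common log-concave density $\varphi$ on $\mathbb R^n$. Write $h_0=h(Z_1)$ and
$$Y_m=(Z_2-Z_1,\dots,Z_m-Z_1),\qquad H_m=h(Z_1\mid Y_m),\qquad R_k=H_k-H_{k+1}.$$
The vector $Y_1$ is empty. Since $h(Y_m,Z_1)=mh_0$, the chain rule gives
$$R_k=h(Z_{k+1}-Z_1\mid Y_k)-h_0. \tag{1}$$

We use three standard facts.

- Log-concave densities decay at least exponentially. This makes the entropies and integrals below finite.
- Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa's theorem [8]).
- If $a$ is concave, so is its perspective $(z,s)\mapsto s\,a(z/s)$ for $s>0$.

Our first lemma extends an inequality of Fradelizi, Madiman and Wang [9], and their perspective argument, to conditional entropy. Its useful feature is that the error at $\gamma=1$ does not depend on the dimension of the conditioning variable.

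**Lemma 1.** Let $(Y,T)$ have a log-concave density $\Phi$ on $\mathbb R^N\times\mathbb R^n$, with $N\ge0$. For $\gamma,s>0$ put
$$\Theta(\gamma,s)=\log\int\Big(\int\Phi(y,t)^{\gamma/s}\,dt\Big)^s dy .$$
Then
$$\begin{aligned}0&\le\Theta(\gamma,s)+(\gamma-1)h(Y,T)-(s-1)h(T\mid Y)\\ &\le N(\gamma-1-\log\gamma)+n\Big(\gamma-s+s\log\frac s\gamma\Big).\end{aligned}\tag{2}$$

*Proof of Lemma 1.* Write $\Phi(y,t)=q(y)p(t\mid y)$, where $q$ is the density of $Y$. Two applications of Jensen's inequality give
$$\begin{aligned}\Theta(\gamma,s)&=\log E\Big[q(Y)^{\gamma-1}\Big(\int p(t\mid Y)^{\gamma/s}dt\Big)^s\Big]\\ &\ge-(\gamma-1)h(Y)-(\gamma-s)h(T\mid Y).\end{aligned}$$
This is the lower bound in (2).

The function $(y,t,\beta)\mapsto\beta\log\Phi(y/\beta,t/\beta)$ is concave for $\beta>0$. By Prékopa's theorem, so is
$$a(y,\beta)=\log\int\Phi(y/\beta,t/\beta)^\beta dt=n\log\beta+\log\int\Phi(y/\beta,t)^\beta dt .$$
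Its perspective
$$s\,a(y/s,\gamma/s)=ns\log\frac\gamma s+s\log\int\Phi(y/\gamma,t)^{\gamma/s}dt$$
is concave in $(y,\gamma,s)$. Exponentiate and integrate over $y$. A second application of Prékopa's theorem shows that
$$\chi(\gamma,s)=\Theta(\gamma,s)+N\log\gamma+ns\log(\gamma/s)$$
is concave.

By the lower bound already proved, $\chi\ge\chi_0$, where
$$\chi_0=-(\gamma-1)h(Y,T)+(s-1)h(T\mid Y)+N\log\gamma+ns\log(\gamma/s).$$
Both functions vanish at $(1,1)$. A supporting plane of $\chi$ at this point therefore touches the smooth function $\chi_0$ from above, and must be its tangent plane. Hence
$$\chi(\gamma,s)\le(\gamma-1)\big(N+n-h(Y,T)\big)+(s-1)\big(h(T\mid Y)-n\big).$$
Rearranging gives the upper bound in (2). $\square$

Let $\Theta_m$ denote $\Theta$ for the pair $(Y_m,Z_1)$. This pair has the log-concave density $\varphi(t)\prod_{i=2}^m\varphi(y_i+t)$, with $N=(m-1)n$. Set
$$\gamma_m=1+\frac1m,\qquad J_m=\Theta_m(\gamma_m,2)+h_0-n+(m+1)n\log\gamma_m .$$

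At $s=2$ the integral factorises over the examples, which lets us compare sample sizes. Related Hellinger-type integrals are used to bound mutual information in [10], and a related rescaling of log-concave functions is used in [11].

**Lemma 2.** If $1\le j<m$, then $J_j\le J_m+n\log(m/j)$.

*Proof of Lemma 2.* Put
$$b_\gamma(u)=\int[\varphi(z)\varphi(z+u)]^{\gamma/2}dz .$$
Write the square in $\Theta_m(\gamma,2)$ as a double integral over $t,t'$. The substitution $u=t'-t$, $z_1=t$, $z_i=y_i+t$ has unit Jacobian and gives
$$\Theta_m(\gamma,2)=\log\int b_\gamma(u)^m du .$$
Define
$$B(u,\gamma)=e^{(\gamma-1)(h_0-n)}\gamma^n b_\gamma(u/\gamma).$$
Since $m(\gamma_m-1)=1$, we have $J_m=\log\int B(u,\gamma_m)^m du$. Moreover,
$$\gamma^n b_\gamma(u/\gamma)=\int\Big[\varphi\Big(\frac z\gamma\Big)\varphi\Big(\frac{z+u}\gamma\Big)\Big]^{\gamma/2}dz .$$
The logarithm of the integrand is a sum of perspectives of concave functions. Thus $B$ is jointly log-concave, and $B(0,1)=1$.

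Let $\lambda=j/m$. Then $(\lambda u,\gamma_m)=\lambda(u,\gamma_j)+(1-\lambda)(0,1)$, so $B(\lambda u,\gamma_m)\ge B(u,\gamma_j)^\lambda$. Consequently
$$e^{J_m}=\lambda^n\int B(\lambda u,\gamma_m)^m du\ge\lambda^n\int B(u,\gamma_j)^j du=\lambda^ne^{J_j}.\qquad\square$$

**Theorem 1 (Conditional entropic Rogers–Shephard inequality).** For every log-concave density on $\mathbb R^n$ and all $1\le j<m$,
$$\sum_{i=j}^{m-1}R_i\le n\log\frac mj+n\log\frac4{(1+1/j)^{j+1}}. \tag{3}$$
In particular, for every $k\ge1$,
$$R_k\le\frac{\alpha n}{k}. \tag{4}$$

*Proof of Theorem 1.* Apply Lemma 1 with $s=2$, $\gamma=\gamma_m$, $N=(m-1)n$ and $h(Y,T)=mh_0$. It reads
$$0\le\Theta_m(\gamma_m,2)+h_0-H_m\le n\log4-(m+1)n\log\gamma_m .$$
Equivalently,
$$H_m-n+(m+1)n\log\gamma_m\le J_m\le H_m-n+n\log4 .$$
Use the lower bound at $j$, then Lemma 2, then the upper bound at $m$:
$$H_j+(j+1)n\log\gamma_j\le H_m+n\log4+n\log(m/j).$$
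The sum in (3) equals $H_j-H_m$, so (3) follows.

The sequence $R_k$ is non-increasing. Indeed, by (1) and because conditioning reduces entropy,
$$R_{k+1}+h_0\le h(Z_{k+2}-Z_1\mid Y_k)=R_k+h_0 .$$
For odd $k$, take $m=k+1$ and $j=m/2$ in (3). Since $(1+1/j)^{j+1}>e$, we obtain $jR_k\le n\log(8/e)$, that is, $R_k\le\alpha n/(k+1)$. For even $k$, we have $R_k\le R_{k-1}\le\alpha n/k$. $\square$

**Remark 1.** Suppose that the coordinates of $Z_1$ are independent standard exponentials. Given $Y_m$, they are independent shifted exponentials of rate $m$. Hence
$$H_m=n(1-\log m),\qquad R_k=n\log(1+1/k).$$
Thus (4) has the optimal order in every dimension. The last term of (3) vanishes for $j=1$, where (3) is sharp and recovers the unconditional inequality (cf. [7]). For every $j$, that term is smaller than $n\log(4/e)<0.39n$.

### B. Learning a convex class from few examples

Write $R_k(K)$ for $R_k$ when $\varphi$ is the uniform density on $K$. The set of centres consistent with $x_1,\dots,x_m$, and its volume, are
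$$A_m=\bigcap_{i=1}^m(x_i-K),\qquad a_m=V_n(A_m).$$
The next lemma shows that one more example shrinks this volume by a predictable factor.

**Lemma 3.** Let $x_1,\dots,x_{k+1}$ be independent and uniform on $K+c$, and let $\delta\in(0,1]$. Each of the events
$$\log\frac{a_k}{a_{k+1}}>R_k(K)+2\delta n,\qquad \log\frac{a_k}{a_{k+1}}<R_k(K)-2\delta n$$
has probability at most $2e^{-n\delta^2/3}$.

*Proof of Lemma 3.* Write $x_i=c+Z_i$. Given $Y_m$, the vector $Z_1$ is uniform on $x_1-A_m$, a set determined by $Y_m$. Therefore $H_m=E\log a_m$ and $\Theta_m(1,s)=\log E\,a_m^{s-1}$. Lemma 1 with $\gamma=1$ gives
$$E\,e^{(s-1)(\log a_m-H_m)}\le e^{n(s\log s-s+1)} .$$
Markov's inequality with $s=e^{\pm\delta}$ yields
$$P\big(\pm(\log a_m-H_m)>\delta n\big)\le e^{-n(e^{\pm\delta}-1\mp\delta)}\le e^{-n\delta^2/3}.$$
Apply this with $m=k$ and $m=k+1$, with opposite signs. $\square$

Our rule lets every consistent position of the class vote. For a test point $x$, put
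$$w(x)=\frac{V_n\big(A_k\cap(x-K)\big)}{V_n(A_k)},\qquad S=\{x:\ w(x)\ge\theta\}, \tag{5}$$
with $w=0$ if $a_k=0$. Thus $w(x)$ is the fraction of consistent translates of $K$ which contain $x$.

**Theorem 2 (Learning a convex class).** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1]$. Let $\kappa\ge R_k(K)/n$; the choice $\kappa=\alpha/k$ is always allowed. Then rule (5), with $\theta=e^{-n(\kappa+2\delta)}$, solves Problem 1 with
$$p_n=1-2\Lambda^{k+1}e^{-n\delta^2/3},\qquad p_e=1-C_xe^{-n(\varepsilon-\kappa-2\delta)} .$$

*Proof of Theorem 2.* If $a_k=0$, then $S$ is empty. Otherwise Fubini's theorem gives $\int w=V_n(K)$. Hence $V_n(S)\le V_n(K)/\theta$ for every sample, and Assumption 1 gives
$$P_x(S)\le C_x(rv)^n/\theta=1-p_e .$$

For a further example, $w(x_{k+1})=a_{k+1}/a_k$. If the class is uniform, Lemma 3 bounds the probability of rejection by $2e^{-n\delta^2/3}$. In general, the joint density of $x_1,\dots,x_{k+1}$ is at most $\Lambda^{k+1}$ times the uniform one. This gives $p_n$. The choice $\kappa=\alpha/k$ is justified by (4). $\square$

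**Remark 2.** If $k>\alpha/\varepsilon$, choose $\delta$ with $2\delta<\varepsilon-\alpha/k$. Both probabilities then tend to $1$ exponentially in $n$, uniformly over all shapes, provided that $(k+1)\log(\rho v)<\delta^2/3$. The region $S$ is convex by Prékopa's theorem. It almost surely contains the convex hull of the examples, on which $w=1$.

### C. How many examples are necessary

For each shape, $R_k(K)/n$ is the critical margin for all algorithms, up to a correction which vanishes for classes that are small relative to the unit ball.

**Theorem 3 (Converse).** Let $Z$ be uniform on $K$, let $\sigma,\delta\in(0,1)$, and put $\zeta=E\|Z\|^2/\sigma^2$. Every algorithm which solves Problem 1 for uniform classes, with any $p_e>0$, satisfies
$$p_n\le2\zeta+2e^{-n\delta^2/3}+\frac{e^{n(\varepsilon+2\delta)-R_k(K)}}{(1-\sigma)^n}. \tag{6}$$

*Proof of Theorem 3.* Put $M=r^{-n}V_n(\mathbb B_n)=e^{\varepsilon n}V_n(K)$. For every sample,
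$$V_n(S\cap\mathbb B_n)\le M. \tag{7}$$
Otherwise, the uniform distribution on $S\cap\mathbb B_n$ would satisfy Assumption 1 and give $P_x(S)=1$.

Choose $c$ uniformly in $B_0=(1-\sigma)\mathbb B_n$ and let $x_i=c+Z_i$. The joint density of $x_1,\dots,x_{k+1}$ is
$$\frac{V_n(A_{k+1}\cap B_0)}{V_n(B_0)V_n(K)^{k+1}}\le\frac{a_{k+1}}{V_n(B_0)V_n(K)^{k+1}} .$$
Let $\theta=e^{2\delta n-R_k(K)}$, and let $\mathcal E$ be the event that
$$x_1\in\mathbb B_n,\qquad x_{k+1}\in\mathbb B_n,\qquad a_{k+1}\le\theta a_k .$$
By Markov's inequality and Lemma 3, $\mathcal E$ fails with probability at most $2\zeta+2e^{-n\delta^2/3}$.

To bound the probability of acceptance on $\mathcal E$, replace $a_{k+1}$ by $\theta a_k$ and integrate over $x_{k+1}$ using (7). Next use $\int a_k\,dx_2\cdots dx_k=V_n(K)^k$, and finally integrate over $x_1\in\mathbb B_n$. This gives
$$P(\mathcal E,\ x_{k+1}\in S)\le\frac{\theta M\,V_n(\mathbb B_n)}{V_n(K)V_n(B_0)}=\frac{\theta e^{\varepsilon n}}{(1-\sigma)^n}.$$
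Since $p_n$ is at most the probability of acceptance averaged over $c$, (6) follows. $\square$

Say that $k$ examples *suffice at margin* $\varepsilon$ if the following holds. For all fixed $C_x,r$ and every sequence of convex bodies with $rv=e^{-\varepsilon}$, Problem 1 for uniform classes has solutions with $p_n,p_e\to1$ as $n\to\infty$.

Let $k^*(\varepsilon)$ be the smallest such $k$. Define $k_{\rm mean}(\varepsilon)$, possibly infinite, in the same way for algorithms which use the sample only through its mean $\bar x$.

**Theorem 4 (The number of examples).** For every $\varepsilon>0$,
$$\frac1\varepsilon-\frac12\le\frac1{e^\varepsilon-1}\le k^*(\varepsilon)\le\frac\alpha\varepsilon+1,\qquad k_{\rm mean}(\varepsilon)\ge\frac1{18\varepsilon^2}.$$

*Proof of Theorem 4.* The first inequality is elementary, and the upper bound is Remark 2.

For the lower bounds we use a regular simplex and a cube. The simplex with edge $\sqrt2$ has volume $\sqrt{n+1}/n!$ and $E\|Z\|^2=n/((n+1)(n+2))$. The unit cube has $E\|Z\|^2=n/12$. By Stirling's formula, the scale-invariant ratio $E\|Z\|^2/v^2$ tends to $2\pi/e$ and $\pi e/6$, respectively. In both cases $\zeta\le3v^2/\sigma^2$ for large $n$.

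*The simplex.* For $l=0,\dots,n$, let $\mu_l$ be the smallest $l$-th barycentric coordinate among $Z_1,\dots,Z_m$. Then $A_m$ is a translate of $-GK$, where $G=\sum_l\mu_l$. For non-negative $s_0,\dots,s_n$,
$$P(\mu_l\ge s_l\text{ for all }l)=\Big(1-\sum_ls_l\Big)_+^{nm}.$$
For $m\ge2$, differentiation shows that $(\mu_0,\dots,\mu_n)$ has density proportional to $(1-\sum_ls_l)^{n(m-1)-1}$ on $\{\sum_l s_l<1\}$. Thus $G$ has the distribution ${\rm Beta}(n+1,n(m-1))$, and
$$E\log G=-\sum_{i=n+1}^{nm}\frac1i .$$
The last formula also holds for $m=1$, when $G=1$. Since $H_m=\log V_n(K)+nE\log G$, we obtain
$$\frac{R_k(K)}n=\sum_{i=nk+1}^{nk+n}\frac1i\ \longrightarrow\ \log\Big(1+\frac1k\Big). \tag{8}$$

Suppose that $k<1/(e^\varepsilon-1)$. Choose $\sigma,\delta$ so small that
$$\varepsilon+2\delta-\log(1-\sigma)<\log(1+1/k).$$
Theorem 3 gives $\limsup p_n\le6v^2/\sigma^2$. This is below $1$ when $r$ is large, so $k$ examples do not suffice.

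*The cube.* Let $U,U_1,\dots,U_k$ be independent and uniform on $[-1/2,1/2]$, let $\bar U$ be the mean of $U_1,\dots,U_k$, and let $q_1$ be the density of $U-\bar U$. Put $D=\bar U-\bar U'$, where $\bar U'$ is an independent copy of $\bar U$. The difference of two independent copies of $U$ has density $(1-|t|)_+$, so $\int q_1^2=1-E|D|$. Hence
$$h_1:=-\int q_1\log q_1\ge\int q_1(1-q_1)=E|D| .$$
We have $ED^2=1/(6k)$. Also $ED^4\le3(ED^2)^2$, because the uniform distribution has negative fourth cumulant. Hölder's inequality gives
$$h_1\ge\frac{(ED^2)^{3/2}}{(ED^4)^{1/2}}\ge\frac1{\sqrt{18k}} .$$

Suppose that $k<1/(18\varepsilon^2)$. Choose $\sigma,\delta$ with $\varepsilon+\delta-\log(1-\sigma)<h_1$, and put $\theta=e^{-n(h_1-\delta)}$. Let $\bar Z$ be the mean of $Z_1,\dots,Z_k$, and let $q$ be the density of $Z_{k+1}-\bar Z$. Its coordinates are independent rescaled copies of $U-\bar U$. By the law of large numbers,
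$$V_n(K)\,q(x_{k+1}-\bar x)\le\theta \tag{9}$$
with probability tending to $1$.

Choose $c$ as in Theorem 3. The joint density of $(\bar x,x_{k+1})$ is at most $q(x_{k+1}-\bar x)/V_n(B_0)$. Both points lie in $\mathbb B_n$ except with probability at most $2\zeta$. If $S$ depends only on $\bar x$, integrate this density over the event that both points lie in $\mathbb B_n$, (9) holds, and $x_{k+1}\in S$. By (7),
$$p_n\le2\zeta+o(1)+\frac{\theta e^{\varepsilon n}}{(1-\sigma)^n}.$$
Again $\limsup p_n\le6v^2/\sigma^2<1$ when $r$ is large. $\square$

### D. Discussion

*1) Prototypes.* The few-shot rule of [1] and prototypical networks [4] summarise a class by its sample mean. For a cube, additivity of $R_k$ over products and (8) with $n=1$ give $R_k=n/(k+1)$. Rule (5) then uses only the coordinatewise minima and maxima, and succeeds with about $1/\varepsilon$ examples. Keeping only the mean therefore requires at least quadratically many more.

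*2) Predictive density estimation.* For a log-concave location family, consider
$$\hat\varphi(x)=\frac{\int\varphi(x-c)\prod_{i\le k}\varphi(x_i-c)\,dc}{\int\prod_{i\le k}\varphi(x_i-c)\,dc}.$$
This is the conditional density of $Z_{k+1}-Z_1$ given $Y_k$, evaluated at $x-x_1$. By (1), its Kullback–Leibler risk equals $R_k$ for every $c$. Liang and Barron [12] showed that it is minimax. Theorem 1 and Remark 1 therefore place the largest minimax risk over log-concave location families between $n\log(1+1/k)$ and $\alpha n/k$. Unlike asymptotic expansions such as [13], this bound needs no smoothness and holds when $k$ is far smaller than $n$.

*3) Limitations.* We have not determined the best constant in (4), which lies between $1$ and $\alpha$. We conjecture that $R_k\le n\log(1+1/k)$, which would make the simplex asymptotically the hardest shape for every $k$.

The shape is assumed known. Recovering an unknown convex body is a much harder task [14].

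The lower bounds use the requirement that existing knowledge be protected for every sample. If protection is required only on average over samples, Theorem 2 still applies, but fewer examples may suffice.

## IV. Conclusion

In high dimension, every uniformly distributed convex class of known shape can be learned at margin $\varepsilon$ from at most $2.16/\varepsilon+1$ examples. Simplices show that this order cannot be improved when existing knowledge is protected for every sample. Roundness is thus unnecessary for few-shot learning, but it matters for the choice of rule. Voting among consistent positions attains the optimal worst-case order, and rules based on the sample mean do not.
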